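# How many regularized confidence bands does a random sample have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the smallest envelope around $k$ out of $n$ time series is NP-hard, but the problem can be solved exactly when $k$ is the size of a *regularized band*, a minimizer of the envelope area minus $\alpha$ times the number of series. There can be $n+1$ such bands, even while $\alpha$ merely doubles. We determine how many there can be when the series are sampled at random. For independent series of length $m\le n^{1/18}$, the largest possible expected number of bands per doubling of $\alpha$ is $m^{7/6}n^{1/3}$, up to logarithmic factors. The upper bound assumes nothing about the distribution and uses no perturbation; it even holds for a random half of an arbitrary dataset. The lower bound is attained by an explicit discrete distribution. For series of any length we also prove the bound $O(m\sqrt n\log n)$.

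## 1 Introduction

A confidence band summarizes $n$ time series by an envelope of small area that contains $k$ of them. Korpela et al. [10] introduced the problem of minimizing this area and proved it NP-hard. Tatti [15] replaced the size constraint with a reward $\alpha$ for each included series. The solutions, called regularized bands, can be computed with minimum cuts, and each of them is an optimal confidence band for its own size.

The number of regularized bands is therefore the number of values of $k$ that this method solves exactly. The bands are nested, so there are at most $n+1$ of them, and this can be attained. In the experiments of [15], however, their number was only 4%–7% of $n$. In this paper we ask whether sampling alone forces the bands to be few.

We will show that it does. For every distribution of series of length $m\le n^{1/18}$, the expected number of bands that appear while $\alpha$ doubles is
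$$O\big(m^{7/6}n^{1/3}\log^{5/3}n\big).$$
To our knowledge, cube-root laws for this quantity were previously known only for $m=1$, where it is essentially the number of jumps of the Grenander estimator [7].

We will also show that the bound is tight up to a factor of $O(\log^2n)$. The exponent $7/6$ may be unexpected. Dividing the sample among $m$ unrelated one-dimensional problems gives only about $m(n/m)^{1/3}=m^{2/3}n^{1/3}$ bands. Dependence between the time points can increase this by a factor of $\sqrt m$, and no more.

Informally, the exponent arises as follows. For a typical $\alpha$, only about $\nu=m^{1/3}n^{2/3}$ series have a real chance of being either inside or outside the band. Increasing $\alpha$ by a fraction $1/\sqrt\nu$ can be offset by deleting the same fraction of these series, and such a deletion changes their distribution only mildly. Consequently, an interval of this length behaves like a single value of $\alpha$, and it holds about $m$ bands. This gives $m\sqrt\nu$ bands in total.

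Section 2 contains the definitions. We prove the upper bound in Section 3 and the lower bound in Section 4. Earlier work is discussed in Section 5, and Section 6 lists the questions left open.

## 2 Preliminaries and problem definitions

We consider time series with $m$ time points. As in [15], every envelope must contain a seed series $x$. We assume that $x$ is fixed before sampling, and we do not count it as a member of the data.

It is convenient to treat upper and lower envelopes alike. Put $d=2m$ and represent a series $t$ by the vector $y\in\mathbb R_{\ge0}^d$ with entries $\max(t(i)-x(i),0)$ and $\max(x(i)-t(i),0)$. Repeated vectors are treated as distinct elements. The envelope area of a set $U$ is
$$f(U)=\sum_{i=1}^d \mathrm{top}_i(U),\qquad \mathrm{top}_i(U)=\max_{y\in U}y_i,\qquad \mathrm{top}_i(\emptyset)=0 .$$

**Problem 1** (RegBand [15]). *Given $T$ and $\alpha>0$, find the largest $U\subseteq T$ minimizing $s(U;\alpha)=f(U)-\alpha|U|$.*

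We denote the solution by $B(T,\alpha)$. Since $f$ is submodular,
$$s(U\cup Z;\beta)-s(Z;\beta)\le s(U;\alpha)-s(U\cap Z;\alpha)-(\beta-\alpha)|U\setminus Z| .\tag{1}$$
In particular, the minimizers for a fixed $\alpha$ are closed under union and intersection.

We say that $U$ is *$\alpha$-supported* if $s(U;\alpha)\le s(W;\alpha)$ for all $W\subseteq U$. Every minimizer is $\alpha$-supported, and the property is preserved when $\alpha$ grows. The following form of the chain property of [15] is immediate from (1).

**Lemma 1.** *(a) If $U\subseteq T$ is $\alpha$-supported and $\alpha\le\beta$, then $U\subseteq B(T,\beta)$. Hence $B(T,\alpha)$ is increasing in both $T$ and $\alpha$.*

*(b) Let $\alpha<\beta$. If $U$ and $Z$ minimize $s(\cdot;\alpha)$ and $s(\cdot;\beta)$, respectively, among the sets between $W$ and $T$, then $U\subseteq Z$.*

A *breakpoint* is a value $\alpha$ with more than one minimizer. We call the pair $(U,V)$ of the smallest and the largest minimizer a *step*, and $|V\setminus U|$ its *size*. The band changes exactly at the breakpoints, where it grows from $U$ to $V$. We write $K(T,J)$ for the number of breakpoints in an interval $J$.

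**Problem 2.** *How large can $\mathrm E\,K(T,(a,2a])$ be when $T$ consists of $n$ independent, identically distributed series?*

Both the randomness and the restriction on $\alpha$ are needed for a sublinear answer.

*Example 1.* Let $m=1$ and $x=0$. If the gaps between consecutive values $0<t_1<\dots<t_n$ increase, then every gap is a breakpoint. The gaps $1+j/n$ give $n$ breakpoints in $(1,2]$. Moreover, every $n$-subset of $\{3,3^2,3^3,\dots\}$ has $n$ breakpoints, although they are spread over many doublings.

## 3 Bounding the number of regularized bands

Throughout this section $n\ge3$ and $D=20d\ln n$. All implied constants are absolute. Our goal is the following result.

**Proposition 1.** *Let $S$ be any collection of $2n$ series, and let $T$ be a uniformly random $n$-subset of $S$. For every $a>0$,*
$$\mathrm E\,K(T,(a,2a])=O\Big(\big(D^{7/6}n^{1/3}+D^7\big)\sqrt{\log n}\Big).$$
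*For $m\le n^{1/18}$ this is $O(m^{7/6}n^{1/3}\log^{5/3}n)$.*

A random half of $2n$ independent, identically distributed series is itself such a sample. Hence the same bound holds for Problem 2.

### 3.1 Properties of random subsets

Let $S$ be a collection of at most $2n$ vectors in $\mathbb R^d_{\ge 0}$. Sort $S$ by each coordinate, breaking ties arbitrarily. A *box* is an intersection of $d$ initial segments, one from each order. There are at most $(2n+1)^d\le n^{2d}$ boxes. The *hull* of $U$ is the box
$$[U]=\{y\in S\mid y_i\le \mathrm{top}_i(U)\text{ for all }i\}.$$
It has the same area as $U$, so every minimizer $U$ for $T$ satisfies $U=T\cap[U]$.

A *fair* subset of $S$ contains each element independently with probability $1/2$. Write $e_T(X)=|T\cap X|-|X|/2$. We call $T$ *typical* if
$$|e_T(X)|\le\sqrt{D|X|}$$
whenever $X$ is a difference of two boxes. By Hoeffding's inequality, a fair subset is atypical with probability at most $2n^{4d}e^{-2D}\le n^{-35d}$. For typical $T$, every difference $X$ of boxes satisfies
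$$|X|\le4|T\cap X|+16D.\tag{2}$$

Our first observation is that few series lie just outside a band. Define the *shell*
$$\mathrm{Sh}(U,\tau)=\{y\in S\setminus[U]\mid y_i\le \mathrm{top}_i(U)+\tau\text{ for all }i\}.$$
Adding elements of the shell to $U$ increases the area by at most $d\tau$. Thus, if $U$ is a minimizer for $T$ and $\alpha$, the shell has at most $d\tau/\alpha$ elements of $T$. If $T$ is also typical, then
$$|\mathrm{Sh}(U,\tau)|\le4d\tau/\alpha+16D.\tag{3}$$

Define the weight $\omega(y;T,\alpha)=1/b$, where $b\in\{1,\dots,2n\}$ is the smallest integer with $y\in \mathrm{Sh}(B(T,\alpha),b\alpha)$. If there is no such integer, the weight is $0$. Summation by parts in (3) gives, for typical $T$,
$$\sum_{y\in S}\omega(y;T,\alpha)\le16D+4d\sum_{b=1}^{2n}\frac1b\le17D.\tag{4}$$
For any $T$ the sum is at most $2n$.

### 3.2 A square-root bound

We begin with a weaker bound, which has no restriction on $m$ and will also be needed later.

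**Proposition 2.** *Let $T$ be a uniformly random $n$-subset of $2n$ series, and let $J=(a,(1+w)a]$. Then $\mathrm E\,K(T,J)=O(D(1+\sqrt{nw}))$. In particular, $\mathrm E\,K(T,(a,2a])=O(m\sqrt n\log n)$.*

The idea is that a series deleted from a step ends up in a shell of the remaining data.

**Lemma 2.** *Let $U\subsetneq V\subseteq T$ and $\alpha\le\gamma$. Assume that $U$ is $\gamma$-supported, and that $U$ and $V$ both minimize $s(\cdot;\alpha)$ among the sets between $U$ and $T$. Let $y\in V\setminus U$ and $Z=B(T-y,\gamma)$. If some $W\subseteq Z$ satisfies*
$$s(W;\alpha)=s(U;\alpha)\quad\text{and}\quad(\gamma-\alpha)|Z\setminus W|<\alpha,$$
*then $\omega(y;T-y,\gamma)\ge1/|V\setminus U|$.*

*Proof.* Put $b=|V\setminus U|$. Lemma 1 gives $U\subseteq Z$. Since $f(V)-f(U)=b\alpha$, we have $y_i\le \mathrm{top}_i(Z)+b\gamma$ for all $i$. It remains to show that $y\notin[Z]$. The optimality of $Z$ at $\gamma$ implies
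$$s(Z;\alpha)\le s(W;\alpha)+(\gamma-\alpha)|Z\setminus W|<s(U;\alpha)+\alpha.$$
If $y\in[Z]$, then $s(Z+y;\alpha)=s(Z;\alpha)-\alpha<s(U;\alpha)$, contrary to the assumption on $U$. ∎

*Proof (of Proposition 2).* Let $\Lambda$ be the finite set of values in $J$ that are breakpoints of some subset of $S$. For an $(n-1)$-subset $T'$, group the values $\alpha\in\Lambda$ according to the pair
$$\left(\left\lfloor\frac{\alpha-a}{a\sqrt{w/n}}\right\rfloor,\ \left\lfloor\frac{|B(T',\alpha)|}{\sqrt{n/w}}\right\rfloor\right).$$
Both entries are nondecreasing in $\alpha$, so there are at most $1+2\sqrt{nw}$ groups. Let $\Gamma(T')$ consist of the largest value of each group.

Let $(U,V)$ be a step of $T$ at $\alpha\in J$, let $y\in V\setminus U$, and let $\gamma\in\Gamma(T-y)$ represent the group of $\alpha$. Lemma 2 applies with $W=B(T-y,\alpha)$, because $U\subseteq T-y$ and $(\gamma-\alpha)|Z\setminus W|<a$. The sets $V\setminus U$ of different steps are disjoint. Summing over steps and over $T$ gives
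$$\sum_{|T|=n}K(T,J)\le\sum_{|T'|=n-1}\ \sum_{\gamma\in\Gamma(T')}\ \sum_{y\in S}\omega(y;T',\gamma).$$
There are at most $\binom{2n}n$ sets $T'$, and at most $4^nn^{-35d}$ of them are atypical. Applying (4) and dividing by $\binom{2n}n\ge4^n/(2\sqrt n)$ proves the claim. ∎

### 3.3 Bands in a short interval

Proposition 2 gives $O(D)$ breakpoints in an interval of relative length $1/n$. The main step of our proof is to obtain the same bound for relative length about $1/\sqrt n$.

**Proposition 3.** *Let $|S|\le2n$, let $\nu\ge\max(|S|,(4D)^{12})$, and put $\delta=(\nu\ln n)^{-1/2}$. If $T$ is a fair subset of $S$ and $J=[(1-\delta)\beta,\beta]$, then $\mathrm E\,K(T,J)=O(D)$.*

Given a step at $\alpha\in J$, we will delete series at random so that the step ends up next to the band at $\beta$. We can then count all steps at this one parameter value.

We need two lemmas. The first bounds the effect of the deletions on probabilities. For $\rho:S\to[0,1]$, let $T^\rho$ be obtained from $T$ by deleting each $y$ independently with probability $\rho(y)$.

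**Lemma 3.** *Let $\mathcal E$ and $\mathcal F$ be families of subsets of $S$. Assume that $\sum_y\rho(y)^2\le c$, and that every $T\in\mathcal E$ satisfies*
$$\Big|\sum_{y\in S}\rho(y)\big(1_T(y)-\tfrac12\big)\Big|\le c\quad\text{and}\quad \Pr(T^\rho\in\mathcal F\mid T)\ge\tfrac34 .$$
*Then $\Pr(T\in\mathcal E)\le2e^{10c}\Pr(T\in\mathcal F)$ for fair $T$.*

*Proof.* The density of $T^\rho$ with respect to the fair distribution is
$$L(T')=\prod_{y\in T'}(1-\rho(y))\prod_{y\notin T'}(1+\rho(y))\le\exp\Big(-2\sum_y\rho(y)\big(1_{T'}(y)-\tfrac12\big)\Big).$$
Fix $T\in\mathcal E$. The sum of $\rho$ over the deleted elements has mean at most $c$, so it is at most $4c$ with probability at least $3/4$. Thus, with probability at least $1/2$, both $T^\rho\in\mathcal F$ and $L(T^\rho)\le e^{10c}$ hold. For fair $T$, this joint event has probability at most $e^{10c}\Pr(T\in\mathcal F)$. ∎

The second lemma says that a band cannot grow through a region in which too much has been deleted.

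**Lemma 4.** *Let $V$ be a minimizer for $T$ and $\alpha\le\beta$. Let $T'\subseteq T$ and $Z=B(T',\beta)$. Assume that $V'=V\cap T'$ satisfies $[V']=[V]$ and $V'\subseteq Z$. Then $X=T\cap([Z]\setminus[V])$ satisfies $X\cap T'=Z\setminus V'$ and*
$$\alpha|X|\le f(Z)-f(V)\le\beta|X\cap T'| .$$

*Proof.* The identity follows from $Z=T'\cap[Z]$ and $V=T\cap[V]$. The first inequality holds because $V$ is a minimizer and $V\cup X\subseteq[Z]$. The second holds because $Z$ is $\beta$-supported and $f(V')=f(V)$. ∎

*Proof (of Proposition 3).* Define
$$\varepsilon=(\nu D)^{-1/2},\quad \kappa=D^{-2}\nu^{-1/4},\quad M=4D/\varepsilon,\quad r=M\delta/\varepsilon,\quad \ell=8D/\kappa .$$
We have $\delta/\varepsilon=\sqrt{20d}$. Together with $\nu\ge(4D)^{12}$, this gives
$$\varepsilon\le\delta\le\kappa/2,\qquad \ell\le M\le r/4,\qquad \delta\ell\le1/8,\qquad D\le r\le 4D^2\sqrt\nu .\tag{5}$$
We may ignore the sets $T$ that are atypical or have $|e_T(S)|>2/\delta$. They have total probability $O(n^{-8})$, and each has at most $2n$ breakpoints. We count large and small steps separately.

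*Steps of size greater than $M$.* Cover $J$ by $O(\sqrt d)$ intervals of the form $[(1-\varepsilon)\gamma,\gamma]$, and fix one of them. For boxes $P$ and $Q$, let $\mathcal E_{PQ}$ consist of the typical sets having a step $(U,V)$ in this interval, of size greater than $M$, with $[U]=P$ and $[V]=Q$. Let $\mathcal F_{PQ}$ consist of all sets $T'$ that have such a step and satisfy $|B(T',\gamma)\setminus Q|\le M$.

The families $\mathcal F_{PQ}$ are disjoint. Indeed, if $T'$ has two such steps, the later one violates the last condition for the earlier one.

Take $\rho=2\varepsilon$ outside $Q$ and $\rho=0$ on $Q$. For $T\in\mathcal E_{PQ}$, both sums in Lemma 3 are at most $4$, and $(U,V)$ remains a step of $T^\rho$. Let $C$ be a box such that $X=T\cap(C\setminus Q)$ has more than $M$ elements. By Chernoff's bound, $X$ loses more than $\varepsilon|X|$ elements, except with probability $e^{-\varepsilon M/4}=e^{-D}$. With probability at least $3/4$ this holds for all such boxes, and then Lemma 4 gives $T^\rho\in\mathcal F_{PQ}$.

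Lemma 3 now yields $\sum_{P,Q}\Pr(\mathcal E_{PQ})=O(1)$. Large steps therefore contribute $O(\sqrt d)$ in total.

*Steps of size at most $M$: choosing the deletions.* The *type* of a step $(U,V)$ at $\alpha$ is $\theta=([U],[V],\alpha)$. Only finitely many types occur. Fix $\theta=(P,Q,\alpha)$ with $\alpha\in J$. Let $\mathcal E_\theta$ consist of the typical sets with $|e_T(S)|\le2/\delta$ that have a step of this type and of size at most $M$. We may assume that $\mathcal E_\theta$ is nonempty.

Put $\Delta=1-\alpha/\beta\le\delta$. In each of the $d$ orders, take the last $\lceil4r+16D\rceil$ elements of $P$, or all of $P$ if it has fewer. Let $H$ be the union of these sets, and note that $P\setminus H$ is a box. Define
$$\rho=\begin{cases}\max(\Delta-\varepsilon,0)&\text{on }P\setminus H,\\ 0&\text{on }H\text{ and on }Q\setminus P,\\ \kappa&\text{on }\mathrm{Sh}(Q,\beta r),\\ \Delta+\varepsilon&\text{elsewhere.}\end{cases}$$
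All five regions are differences of boxes. By (2), (3) and (5), the three middle regions have size $O(dr)=O(D^3\sqrt\nu)$. We have $|\rho-\Delta|\le\kappa$ on these three regions, and $|\rho-\Delta|\le\varepsilon$ on the other two. Hence, for $T\in\mathcal E_\theta$,
$$\Big|\sum_y\rho(y)\big(1_T(y)-\tfrac12\big)\Big|\le\delta|e_T(S)|+2\varepsilon\sqrt{D\nu}+O\big(\kappa D^2\nu^{1/4}\big)=O(1).$$
Also, $\sum_y\rho(y)^2\le4\delta^2\nu+O(\kappa^2D^3\sqrt\nu)=O(1)$.

Fix $T\in\mathcal E_\theta$. We claim that, with probability at least $3/4$, the following hold for every box $C$.

- (a) The set $X=T\cap(P\setminus C)$ loses at most $\Delta|X|$ elements, and it loses none if $|X|\le r$.
- (b) The set $X=T\cap(C\setminus Q)$ loses more than $\Delta|X|$ elements if $|X|>r$. The same holds if $|X|>\ell$ and $X\subseteq \mathrm{Sh}(Q,\beta r)$.

Consider (a). If $|X|\le r$, then $|P\setminus C|\le4r+16D$ by (2). An element of $P\setminus C$ lies beyond the initial segment defining $C$ in some order, and so do all later elements of $P$ in that order. Thus $P\setminus C\subseteq H$, and nothing is deleted. Nothing is deleted when $\Delta\le\varepsilon$ either. In the remaining case, Bernstein's inequality bounds the failure probability by $\exp(-\varepsilon^2r/(3\delta))\le e^{-D}$.

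In (b), all deletion probabilities are at least $\Delta+\varepsilon$, and in the shell they equal $\kappa\ge2\Delta$. Chernoff's bound gives the failure probabilities $\exp(-\varepsilon^2r/(4\delta))$ and $\exp(-\kappa\ell/8)$, both equal to $e^{-D}$. A union bound over the boxes proves the claim.

*What remains of a step.* Let $\mathcal F_\theta$ consist of the sets $T'$ for which $U'=T'\cap P$, $V'=T'\cap Q$ and $Z=B(T',\beta)$ have the following properties.

1. We have $[U']=P$, $[V']=Q$ and $1\le|V'\setminus U'|\le M$. Among the sets between $U'$ and $T'$, the smallest and the largest minimizers of $s(\cdot;\alpha)$ are $U'$ and $V'$.
2. If $W\subsetneq U'$ and $|U'\setminus W|\le2M$, then $s(W;\alpha)>s(U';\alpha)$.
3. The set $U'$ is $\beta$-supported, $V'\subseteq Z$, and $|Z\setminus V'|\le\ell$.

We show that (a) and (b) imply $T'=T^\rho\in\mathcal F_\theta$. Let $(U,V)$ be the original step.

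The set $U\setminus[U']$ loses all of its elements, so it is empty by (a). Thus $[U']=P$. Since $V\setminus U$ is untouched, $[V']=Q$. Adding elements of $T'\setminus P$ changes the scores of $U'$ and $U$ by the same amount. This proves Property 1.

Next let $W\subseteq U'$ and $X=U\setminus[W]$. The set $U\setminus X$ has area $f(W)$. As $U$ is the smallest minimizer for $T$,
$$f(U')-f(W)\le\alpha|X|,\quad\text{with strict inequality if }X\ne\emptyset.\tag{6}$$
By (a), $|U'\setminus W|\ge(1-\Delta)|X|=\alpha|X|/\beta$, so $U'$ is $\beta$-supported. If $0<|U'\setminus W|\le2M$, then $|X|\le4M\le r$. In this case $X$ loses nothing, so $|X|\le|U'\setminus W|$, and (6) gives Property 2.

Lemma 1 gives $U'\subseteq Z$. Property 1 then implies $s(V';\alpha)\le s(V'\cap Z;\alpha)$, so $V'\subseteq Z$ by (1). The set $X$ of Lemma 4 loses at most $\Delta|X|$ elements, and hence $|X|\le r$ by (b). The same lemma gives $f(Z)-f(V)\le\beta r$, so $X\subseteq \mathrm{Sh}(Q,\beta r)$. Using (b) again yields $|X|\le\ell$, which completes Property 3.

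Lemma 3 now shows that $\Pr(\mathcal E_\theta)=O(\Pr(\mathcal F_\theta))$.

*Counting the remains.* Suppose that $T'$ belongs to the families of two different types, with parameters $\alpha_1\le\alpha_2$ and pairs $(U_1',V_1')$ and $(U_2',V_2')$. Put $W=U_1'\cap U_2'$. Then
$$|U_1'\setminus W|\le|Z\setminus U_2'|\le\ell+M\le2M,$$
and likewise for $U_2'$. For $W\subseteq X\subseteq T'$ and $j=1,2$, submodularity gives, with all scores taken at $\alpha_j$,
$$s(X)-s(U_j')\ge\big(s(X\cap U_j')-s(U_j')\big)+\big(s(X\cup U_j')-s(U_j')\big).$$
By Properties 1 and 2, both terms are nonnegative, and both vanish only if $U_j'\subseteq X\subseteq V_j'$. Thus $U_j'$ and $V_j'$ are the smallest and the largest minimizers at $\alpha_j$ among the sets between $W$ and $T'$. As the types differ, we must have $\alpha_1<\alpha_2$. Lemma 1(b) then gives $V_1'\subseteq U_2'$.

Consequently, the pairs $(U',V')$ associated with $T'$ form a chain, and their differences $V'\setminus U'$ are disjoint. By Property 3 for the first pair, every other pair satisfies $|Z\setminus U'|\le\ell$. For such a pair and $y\in V'\setminus U'$,
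$$(\beta-\alpha)\,|B(T'-y,\beta)\setminus U'|\le\delta\beta\ell<\alpha .$$
Lemma 2 applies with $\gamma=\beta$ and with $U'$ in the role of $W$. It follows that
$$|\{\theta\mid T'\in\mathcal F_\theta\}|\le1+\sum_{y\in T'}\omega(y;T'-y,\beta).$$
Average over fair $T'$. Since $T'$ and $T'-y$ are equally likely, (4) gives
$$\sum_\theta\Pr(\mathcal F_\theta)\le1+\mathrm E\sum_{y\in S}\omega(y;T,\beta)=O(D).$$
Small steps therefore contribute $O(D)$, which completes the proof. ∎

### 3.4 Discarding the decided series

To benefit from Proposition 3, we reduce the data to a small set that does not depend on the sample. Let $|S|=2n$. We may assume that $D\le n$, since otherwise Proposition 1 is trivial. Define
$$w=(D/n)^{1/3},\qquad \alpha_j=a(1+w)^j,\qquad A_j=B(S,\alpha_j/2).$$
The sets $A_j$ are nested boxes.

**Lemma 5.** *For every $j$ there are vectors $u^-$ and $u^+$, independent of $T$, with the following properties. For fair $T$, with probability at least $1-2dn^{-10}$,*
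$$u_i^-\le \mathrm{top}_i(B(T,\alpha))\le u_i^+\quad\text{for all } i \text{ and all }\alpha\in[\alpha_j,\alpha_{j+1}].\tag{7}$$
*Moreover, if $P^\pm=\{y\in S\mid y\le u^\pm\}$ and $R_j=P^+\setminus P^-$, then*
$$|R_j|\le|A_{j+2}\setminus A_{j-1}|+20D/w^2 .$$

*Proof.* Let $T$ be typical and $U=B(T,\alpha_j)$. For $A=A_{j+1}$ and $X=[U]\setminus A$, optimality and submodularity give
$$\tfrac12\alpha_{j+1}|X|\le f(A\cup U)-f(A)\le f(U)-f(U\cap A)\le\alpha_j|T\cap X| .$$
Hence $e_T(X)\ge w|X|/2$. Similarly, for $A=A_{j-1}$ and $X=A\setminus[U]$,
$$\alpha_j|T\cap X|\le f(A\cup[U])-f([U])\le f(A)-f(A\cap[U])\le\tfrac12\alpha_{j-1}|X| ,$$
so $e_T(X)\le-w|X|/4$. Since $T$ is typical, we obtain for every $j$
$$\big|[B(T,\alpha_j)]\setminus A_{j+1}\big|\le4D/w^2,\qquad\big|A_{j-1}\setminus[B(T,\alpha_j)]\big|\le16D/w^2 .\tag{8}$$

The exceptional sets in (8) depend on $T$. We remove this dependence with Harris's inequality [8]: under a product distribution, the probability of an intersection of increasing events is at least the product of their probabilities, and the same holds for decreasing events.

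Let $u_i^+$ be the largest number for which the event $\mathrm{top}_i(B(T,\alpha_{j+1}))\ge u_i^+$ has probability at least $n^{-10}$. These $d$ events are increasing by Lemma 1. They therefore hold together with probability at least $n^{-10d}>n^{-35d}$, so some typical $T$ satisfies all of them. For this $T$ we have $P^+\subseteq[B(T,\alpha_{j+1})]$, and (8) gives $|P^+\setminus A_{j+2}|\le4D/w^2$.

Likewise, let $u_i^-$ be the smallest number for which $\mathrm{top}_i(B(T,\alpha_j))\le u_i^-$ has probability at least $n^{-10}$. Some typical $T$ has $[B(T,\alpha_j)]\subseteq P^-$, so $|A_{j-1}\setminus P^-|\le16D/w^2$. This proves the bound on $R_j$.

Finally, (7) follows from the extremal choice of $u^\pm$, a union bound, and monotonicity in $\alpha$. ∎

*Proof (of Proposition 1).* Cover $(a,2a]$ by $O(1/w)$ intervals $J_j=(\alpha_j,\alpha_{j+1}]$. By Lemma 5,
$$\sum_j|R_j|\le6n+O(D/w^3)=O(n).$$
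Only $O(1)$ intervals have $|R_j|>n$. By Proposition 2, they contribute $O(D\sqrt{nw})=O(D^{7/6}n^{1/3})$.

Consider an interval with $|R_j|\le n$. Any event is at most $2\sqrt n$ times as likely for a random $n$-subset as for a fair subset. The failures of (7) therefore contribute $O(1)$ over all intervals.

Assume (7). Replace each $y\in R_j$ by the coordinatewise positive part of $y-u^-$, and let $s'$ be the score in this shifted instance. For $W\subseteq T\cap R_j$ and $\alpha\in[\alpha_j,\alpha_{j+1}]$,
$$s\big(W\cup(T\cap P^-);\alpha\big)\le s'(W;\alpha)+\sum_iu_i^--\alpha|T\cap P^-| .$$
When $W=B(T,\alpha)\cap R_j$, the set on the left is $B(T,\alpha)$ and equality holds, by (7). Thus this $W$ minimizes $s'$. Every other minimizer of $s'$ yields a minimizer of $s$, and so is contained in this $W$. The two instances consequently have the same breakpoints in $J_j$.

For every $W\subseteq R_j$,
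$$\Pr(T\cap R_j=W)=\binom{2n-|R_j|}{n-|W|}\Big/\binom{2n}n\le2\cdot2^{-|R_j|}.$$
At the cost of a factor of $2$, we may thus treat $T\cap R_j$ as a fair subset of $R_j$. Put $\nu_j=|R_j|+(4D)^{12}$, and cover $J_j$ by $O(1+w\sqrt{\nu_j\log n})$ intervals of the kind used in Proposition 3. By the Cauchy–Schwarz inequality, the total contribution is
$$O\Big(D\sum_j\big(1+w\sqrt{\nu_j\log n}\big)\Big)=O\Big(D/w+D\big(\sqrt{nw}+D^6\big)\sqrt{\log n}\Big).$$
Substituting $w=(D/n)^{1/3}$ proves the first bound. For $m\le n^{1/18}$ we have $D^{35/6}=O(n^{1/3})$, so the term $D^7$ is absorbed. ∎

For data of bounded precision, the bound extends to all values of $\alpha$.

**Corollary 1.** *Let $T$ consist of $n$ independent, identically distributed series of length $m\le n^{1/18}$. If the series and the seed take integer values in $[-R,R]$, where $R\ge1$, then the expected number of regularized bands is $O(m^{7/6}n^{1/3}\log^{5/3}n\,\log(nR))$.*

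*Proof.* A breakpoint equals $(f(V)-f(U))/|V\setminus U|$, so it lies in $[1/n,2mR]$. This range is covered by $O(\log(nR))$ doublings. ∎

## 4 A distribution with many regularized bands

Next we show that neither exponent in the leading term of Proposition 1 can be improved.

**Proposition 4.** *For all sufficiently large $n$ and all $1\le m\le n^{1/18}$, there is a distribution on series of length $m$ for which $n$ independent samples and the seed $x=0$ satisfy*
$$\mathrm E\,K(T,(1,2])=\Omega\big(m^{7/6}(n/\log n)^{1/3}\big).$$

The construction has about $(n/m)^{1/3}$ rounds and uses three kinds of series. In each round, about $m$ *clocks* enter the band at random values of $\alpha$. The number that have entered is predictable to within about $\sqrt m$, so it distinguishes about $\sqrt m$ stages of the round. At each stage a *gate* enters. The gate brings about $m$ *spikes* within reach, and these then enter one by one.

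*Proof.* Assume first that $m\ge800$, and put $k=\lfloor m/2\rfloor$. We use $k$ clock coordinates and $k$ spike coordinates. All unspecified values are zero. Define
$$L=\Big\lfloor\frac1{100}\Big(\frac n{k\ln n}\Big)^{1/3}\Big\rfloor,\qquad\mu=\frac n{4kL},\qquad\sigma=\mu^{2/5},\qquad\eta=\frac\sigma{2k},$$
$$G=\lfloor\sqrt k/10\rfloor-1,\qquad h=\frac k{G+1},\qquad\alpha_j=1+\frac j{2L},\qquad p_j=\mu(\alpha_1+\dots+\alpha_j),$$
where $1\le j\le L$ and $p_0=0$. Then $G\ge\sqrt k/30$, $h\ge10\sqrt k$ and $G\eta\le\sigma$. Since $k\le n^{1/18}$ and $\mu\ge n^{17/27}$, we have, uniformly in $k$,
$$5\sqrt{\mu\ln n}\le\frac\mu{100L},\qquad\frac{k\sigma}{\sqrt\mu}=o(1),\qquad\sqrt{\sigma\ln n}+\frac\sigma L+k\ln n=o(\eta).\tag{9}$$

*The distribution.* Let $N$ be binomial with parameters $n$ and $\mu/n$. Its point probabilities are $O(\mu^{-1/2})$. For $1\le g\le G$ we can therefore choose distinct integers $\tau_g$ with
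$$\Pr(N\ge\tau_g)=(g+\tfrac12)h/k+O(\mu^{-1/2}).$$
These probabilities lie in $[1/k,1-1/k]$, so $|\tau_g-\mu|\le5\sqrt{\mu\ln n}+1$ by Chernoff's bound. Define the open intervals
$$I_{jg}=\{\alpha\mid\tau_g-1<\mu\alpha_j/\alpha<\tau_g\}.$$
By (9), every point of $I_{jg}$ is within $1/(50L)$ of $\alpha_j$. The intervals are disjoint and lie in $(1,2)$. Choose $k$ distinct numbers $\beta_{jg1},\dots,\beta_{jgk}$ in $I_{jg}$.

We specify each atom of the distribution together with its expected number of copies in the sample.

- *Clock* $(j,i)$ has value $p_j$ in clock coordinate $i$. Its expected count is $\mu$.
- *Gate* $(j,g)$ has value $p_{j-1}+g\eta$ in every clock coordinate and value $z_{jg}$ in every spike coordinate. Its expected count is $\sigma$.
- *Spike* $(j,g,i)$ has value $z_{jg}+\beta_{jgi}$ in spike coordinate $i$. Its expected count is $1$.

We call $j$ the *round* of the atom. The gates are ordered lexicographically, and $z_{jg}$ exceeds the preceding value, initially $0$, by
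$$\frac{\alpha_j\sigma-\eta(k-gh)}k\ \ge\ \eta .\tag{10}$$
Each of the three kinds has total expected count at most $n/4$. The remaining probability goes to the zero series.

*The events.* With probability $1-o(1)$, all clock counts are within $5\sqrt{\mu\ln n}$ of $\mu$, all gate counts are within $5\sqrt{\sigma\ln n}$ of $\sigma$, and all spike counts are at most $10\ln n$.

Fix $(j,g)$, and let $N_{ji}$ be the count of clock $(j,i)$. We additionally require
$$|\{i\mid N_{ji}\ge\tau_g\}|\ge gh+1,\qquad|\{i\mid N_{ji}\ge\tau_g-1-\sigma\}|\le(g+1)h-1.\tag{11}$$
By (9), both cardinalities have mean $(g+\frac12)h+o(1)$. Increasing functions of different multinomial counts have nonpositive covariance [9], so both variances are at most $k/4$. A violation of (11) requires a deviation of at least $4\sqrt k$. By Chebyshev's inequality, (11) fails with probability at most $1/32$.

Assume all these events. Let $\alpha\in I_{jg}$ and $B=B(T,\alpha)$. By (9), we have the following estimates.

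- (A) For $j'\ne j$, the number $\mu\alpha_{j'}-\alpha N_{j'i}$ has the sign of $j'-j$, and its absolute value is at least $\mu/(3L)>\sigma$.
- (B) The count of any gate, multiplied by $\alpha$, is $\alpha_j\sigma+o(\eta)$. The spikes of any gate have total count $o(\eta)$.

The band contains either all or none of the copies of an atom. We claim that the last gate in $B$ is $(j,g)$.

*The gate $(j,g)$ is in $B$.* Once the previous clock in its coordinate is present, adding clock $(j',i)$ increases the area by at most $\mu\alpha_{j'}$. By induction and (A), $B$ contains all clocks of rounds before $j$. It also contains every clock of round $j$ with $N_{ji}\ge\tau_g$, and there are at least $gh+1$ of these.

Now proceed by induction along the gates. A gate of a round before $j$ increases only the spike coordinates, at a cost of at most $\alpha_j\sigma-\eta h$ by (10). A gate $(j,g')$ with $g'\le g$ costs at most
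$$\eta(k-gh-1)+\alpha_j\sigma-\eta(k-g'h)\le\alpha_j\sigma-\eta .$$
By (B), all of these gates belong to $B$.

*No later gate is in $B$.* Let $(j',g')$ be the last gate in $B$. No spike of a later gate is in $B$. Otherwise, removing the highest such spike in its coordinate would save area at least $\eta-2$ and lose reward only $o(\eta)$.

Suppose that $(j',g')$ comes after $(j,g)$. If the highest clock of $B$ in some coordinate has round $j''\ge j'$, then removing it saves area at least $\mu\alpha_{j''}-\sigma$. By (A), this excludes $j''>j$. If $j''=j$, it forces the count of the clock to be at least $\tau_g-1-\sigma$.

Thus $B$ has no clock of a round after $j'$, and it has at most $g'h-1$ clocks of round $j'$. Indeed, it has none if $j'>j$, and we use (11) if $j'=j$.

Remove gate $(j',g')$, its spikes, and the spikes of the preceding gate. This saves area at least
$$\eta(k-g'h+1)+\alpha_{j'}\sigma-\eta(k-g'h)\ge\alpha_j\sigma+\eta .$$
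By (B), the lost reward is $\alpha_j\sigma+o(\eta)$. This contradicts optimality and proves the claim.

*Counting the breakpoints.* Throughout $I_{jg}$, the members of $B$ other than spike $(j,g,i)$ reach exactly $z_{jg}$ in spike coordinate $i$. If this spike is sampled exactly once, it therefore belongs to $B$ if and only if $\alpha\ge\beta_{jgi}$. Hence $\beta_{jgi}$ is a breakpoint with probability at least $1/e-1/32-o(1)>1/4$. Summing over the spikes gives
$$\mathrm E\,K(T,(1,2])\ge LGk/4=\Omega\big(m^{7/6}(n/\log n)^{1/3}\big).$$

Finally, if $m<800$, take $k=1$ and keep only the clocks. With probability $1-o(1)$, the $L$ ratios $\mu\alpha_j/N_{j1}$ are increasing and lie in $(1,2)$. Each of them is then a breakpoint, which suffices. ∎

## 5 Related work

The closest work is that of Tatti [15], who defined regularized bands, proved that they form a chain, and reported that the chain is short in practice. His enumeration algorithm uses at most two minimum cuts per band, so Corollary 1 also bounds its expected number of cuts.

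The chain is an instance of the principal partition of a submodular function [4]. Such chains are computed by parametric flow algorithms [2, 5], and Gollapudi et al. [6] use nested parametric cuts for conformal prediction. Nestedness alone gives only a linear bound on their length.

For $m=1$ and data on one side of the seed, the bands correspond to the vertices of the least concave majorant of the empirical distribution function. Sparre Andersen [14] showed that there are about $\ln n$ vertices for uniform data. Groeneboom [7] proved a central limit theorem, with mean of order $n^{1/3}$, for sufficiently regular strictly decreasing densities. Meyer and Woodroofe [11] studied the analogous count in isotonic regression with Gaussian errors. These results concern a single ordered coordinate. Proposition 1 is less precise in that setting, but it is non-asymptotic, holds for every distribution, and allows arbitrary dependence between many coordinates.

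The expected number of solutions of a parametric or bicriteria problem is also studied in smoothed analysis. Examples are the work of Beier and Vöcking [1] on the knapsack problem and of Sharma [13] on minimum cuts. There the coefficients are independent and have bounded densities. In our setting every series has weight one, the values are chosen by an adversary, and only membership in the sample is random. The spikes of Section 4 exploit this: their breakpoints are fixed before the sample is drawn.

Several of our tools are standard. Counting configurations by deleting one sample point is familiar from geometric random sampling [3]. Inequality (8) is a comparison of the kind used for excess-mass estimators [12], and Lemma 3 is a likelihood-ratio argument.

## 6 Concluding remarks

We have shown that, for $m\le n^{1/18}$, the worst-case expected number of regularized bands per doubling of $\alpha$ is $m^{7/6}n^{1/3}$ up to logarithmic factors. For samples of polynomially bounded integer series in this range, regularization therefore solves the minimum-area problem for only a vanishing fraction of the sizes $k$, whatever the distribution.

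For longer series, Propositions 1 and 2 remain valid, but we do not have a matching lower bound. Our bounds are also too large to give numerical predictions at the sample sizes used in [15], and they assume a fixed seed rather than the sample median. Finally, the construction in Section 4 is carefully tuned. It would be interesting to find natural conditions on the distribution under which $m^{7/6}$ can be replaced by $m^{2/3}$.

## References

1. R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69, 2004.
2. A. Beines, M. Kaibel, P. Mayer, P. Mutzel, J. Sauer. A simpler approach for monotone parametric minimum cut: finding the breakpoints in order. arXiv:2410.15920, 2024.
3. K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
4. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 1980.
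5. G. Gallo, M. D. Grigoriadis, R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18, 1989.
6. S. Gollapudi, K. Kollias, K. Munagala, A. Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.
7. P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* 16, 2011. arXiv:1011.0028.
8. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
9. K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
10. J. Korpela, K. Puolamäki, A. Gionis. Confidence bands for time series data. *Data Min. Knowl. Discov.* 28, 2014.
11. M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.
12. W. Polonik. Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.* 23, 1995.
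13. D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
14. E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.* 2, 1954.
15. N. Tatti. Approximation algorithms for confidence bands for time series. *ECML PKDD*, 2021. arXiv:2112.06225.
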